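# Instance-Adaptive Mean Estimation for Lipschitz Functions via Envelope Sampling: The Plane and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations are needed to estimate the mean of a Lipschitz function on $[0,1]^d$. The benchmark is ROPT, the cost of the best randomized algorithm that is tuned to the given function but correct on all Lipschitz functions. Baran, Demaine and Katz showed that for $d=1$ the best possible guarantee is $\mathrm{ROPT}^{4/3}$, up to a logarithm, and left higher dimensions open.

We give a simple algorithm that works in every dimension: it samples points in proportion to the gap between the upper and lower Lipschitz envelopes of its observations. For the sup norm, we determine the optimal exponent in all dimensions. It is $3/2$ in the plane and $2$ for every $d\ge3$. For the Euclidean norm, it is again $3/2$ in the plane. For the Euclidean norm and every polyhedral norm, in any dimension, it lies between $2-2/(d+2)$ and $2$.

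## 1 Introduction

Many tasks in machine learning require the mean of a function that is expensive to evaluate, such as the loss of a large model or the output of a simulator. If the function is $1$-Lipschitz on $[0,1]^d$, then $\Theta(\varepsilon^{-2d/(d+2)})$ random evaluations are necessary and sufficient for error $\varepsilon$ in the worst case [5]. Individual functions can be far easier. In the sup norm, for example, a $1$-Lipschitz function equal to $0$ on the even corners of the cube and to $1$ on the odd corners is determined by these $2^d$ values. A good active sampling strategy should detect such structure and stop early.

Baran, Demaine and Katz [6] made this goal precise. They compare an algorithm, on each $f$, with the cost $\mathrm{ROPT}(f,\varepsilon)$ of the best correct randomized algorithm designed for that $f$. On an interval, they achieve
$$O\big(\mathrm{ROPT}^{4/3}+\mathrm{ROPT}\cdot\log(1/\varepsilon)\big)$$
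evaluations and prove that this is optimal. They leave open whether good adaptive algorithms exist in two or more dimensions. Two obstacles arise.

(1) On a line, the observations split the problem into independent intervals. In higher dimension, one well-placed observation can constrain the function along many long rays, and the tuned algorithm knows where to place it. Can an algorithm without this knowledge still have cost polynomial in ROPT?

(2) The hard instances behind the exponent $4/3$ give the exponent $(2d+2)/(d+2)$ in dimension $d$. Is this the correct exponent, or do harder instances appear?

### 1.1 Our Approach and Contribution

The observed values confine $f$ between two envelopes, $L\le f\le U$. Our algorithm repeatedly queries a point drawn with density proportional to $U-L$. Once the total gap is small, it uses the same density for importance sampling. Its only parameter is $\varepsilon$.

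Throughout, constants may depend on $d$ and the norm, and $\tilde O$ hides powers of $\log(1/\varepsilon)$. A norm is *polyhedral* if its unit ball is a polytope, as for $\ell_1$ and $\ell_\infty$.

**Theorem 1.** *Let $d\ge2$, let $f$ be $1$-Lipschitz on $[0,1]^d$, and let $R=\mathrm{ROPT}(f,\varepsilon)$. Algorithm 1 estimates $\int f$ within $\varepsilon$ with probability at least $3/4$. Its expected number of queries is*

- *(a) $\tilde O(R^2)$ for every polyhedral norm;*
- *(b) $\tilde O(R^{3/2})$ for the sup norm when $d=2$;*
- *(c) $O_\gamma(R^{2+\gamma})$ for the Euclidean norm, and $O_\gamma(R^{3/2+\gamma})$ when $d=2$, for every $\gamma>0$.*

This answers the first question. Our lower bounds answer the second.

**Theorem 2.** *Let $\alpha=(2d+2)/(d+2)$ for an arbitrary norm, or let $\alpha=2$ for the sup norm with $d\ge3$. For arbitrarily small $\varepsilon$, there are a number $N=\varepsilon^{-\Theta(1)}$ and a family of $1$-Lipschitz functions, all with $\mathrm{ROPT}=O(N^{1/\alpha})$, such that every correct algorithm makes $\Omega(N)$ expected queries on some member of the family.*

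Define the *optimal exponent* as the infimum of all $\alpha$ for which a guarantee $\tilde O(R^\alpha)$ is possible. The two theorems give the following values.

| Norm | $d=1$ (from [6]) | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Sup | $4/3$ | $3/2$ | $2$ |
| Euclidean | $4/3$ | $3/2$ | in $[2-\frac2{d+2},\,2]$ |
| Any polyhedral | $4/3$ | in $[\frac32,\,2]$ | in $[2-\frac2{d+2},\,2]$ |

For the sup norm, the randomized problem is thus settled in every dimension up to logarithmic factors, and the formula $(2d+2)/(d+2)$ fails from dimension three on. We do not determine the exact value in the three entries given as intervals. Related work and the origins of our tools are discussed in Appendix A.1.

## 2 Problem Formulation

### 2.1 Our Model

Let $\Omega=[0,1]^d$ and $0<\varepsilon\le1/2$. Let $\mathcal F$ be the class of functions $\Omega\to\mathbb R$ that are $1$-Lipschitz for a fixed norm $\|\cdot\|$. A query at $x$ returns $f(x)$, and only queries are counted. We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ for $A=\Theta(B)$.

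**Definition 3** (following [6]). A randomized algorithm is *correct* if, for every $f\in\mathcal F$, its output is within $\varepsilon$ of $\int_\Omega f$ with probability at least $2/3$. The quantity $R=\mathrm{ROPT}(f,\varepsilon)$ is the infimum, over correct algorithms, of the expected number of queries on $f$.

### 2.2 Envelope Preliminaries

For a finite nonempty $P\subset\Omega$, define
$$U_P(x)=\min_{p\in P}\big(f(p)+\|x-p\|\big),\qquad L_P(x)=\max_{p\in P}\big(f(p)-\|x-p\|\big),\qquad G(P)=\int_\Omega(U_P-L_P).$$
Every member of $\mathcal F$ that agrees with $f$ on $P$ lies between $L_P$ and $U_P$.

We order $\mathbb R^{d+1}$ by setting $(x,a)\preceq(y,b)$ when $b-a\ge\|y-x\|$. The region above the graph of a $1$-Lipschitz function is upward closed in this order, and the region below it is downward closed. For $z=(x,a)$ with $x\in\Omega$ and $a>f(x)$, let
$$\operatorname{cap}(z)=\int_\Omega\big(a-\|x-y\|-f(y)\big)_+\,dy .$$
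This is the volume of the *cap* of $z$, the set of points $z'\preceq z$ above the graph. It is also the least increase of $\int f$ needed to raise $f(x)$ to $a$. Caps of points below the graph are defined symmetrically.

Let $Z_\delta^+$ and $Z^-_\delta$ be the sets of points above and below the graph with $\operatorname{cap}(z)\le\delta$. The *wet volume* is
$$W(\delta)=\operatorname{vol}Z^+_\delta+\operatorname{vol}Z^-_\delta .$$
Replacing $f$ by $-f$ exchanges the two sets and preserves $R$, so we will only bound $\operatorname{vol}Z^+_\delta$. For $\delta\le1$, these sets lie within vertical distance $O(1)$ of the graph.

### 2.3 Bounds on the Benchmark

We access $R$ through two lemmas, proved in Appendix B.1.

**Lemma 4.** *(a) Let $g$ be a random element of $\mathcal F$ with $\Pr[|\int(g-f)|>2\varepsilon]\ge\theta$ and $\Pr[g(y)\ne f(y)]\le\pi$ for every $y$. Then $R\ge\theta/(3\pi)$.*

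*(b) Let $g_1,\dots,g_k\in\mathcal F$ be all at least $f$, or all at most $f$, and let them differ from $f$ on disjoint sets. Then $\sum_j\min\{|\int(g_j-f)|,\varepsilon\}\le15R\varepsilon$.*

**Lemma 5.** *For every finite nonempty $P$, we have $R\le|P|+\lceil2G(P)/\varepsilon\rceil$.*

Taking $g=f+3\varepsilon$ in Lemma 4(a) and $|P|=1$ in Lemma 5 gives $1/3\le R\lesssim1/\varepsilon$.

## 3 Algorithmic Results

### 3.1 Lower Bounds

Both cases of Theorem 2 hide $N$ random signs in disjoint bumps, and any algorithm must read a constant fraction of them. The constructions differ in how cheaply a tuned algorithm can verify the rest of the function.

For the sup norm, we slightly displace the corners in the example from the introduction. The $2^d$ values then determine $f$ outside tiny neighborhoods of those points and a few thin prisms of codimension two. For $d\ge3$, one such prism holds arbitrarily many bumps, and Lemma 5 gives $R\lesssim\sqrt N$. The details are in Appendix B.2.

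### 3.2 The Adaptive Algorithm

**Algorithm 1: Envelope-Sampling$(\varepsilon)$**

1. Query $f(0)$. Set $P=\{0\}$ and $n=1$.
2. While $G(P)>\varepsilon\sqrt n$: draw $x$ with density $(U_P-L_P)/G(P)$, query $f(x)$, add $x$ to $P$, and increase $n$ by one.
3. If $G(P)=0$, output $\int L_P$. Otherwise, query independent points $x_1,\dots,x_n$ drawn with density $(U_P-L_P)/G(P)$, and output
$$\int L_P+\frac{G(P)}n\sum_{i=1}^n\frac{f(x_i)-L_P(x_i)}{U_P(x_i)-L_P(x_i)} .$$

A point between the envelopes is eliminated with probability at least its cap volume divided by $G(P)$. Hence only points with small caps survive for long. Appendix B.3 turns this into the following bound.

**Proposition 6.** *For every norm, Algorithm 1 has error at most $\varepsilon$ with probability at least $3/4$. For every $\delta\in(0,1/2]$, its expected number of queries is*
$$O\!\left(\frac{W(\delta)}\delta\log\frac1\delta+\frac{W(\delta)^2}{\varepsilon^2}\right).$$
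*Moreover, there is a set $P$ with $|P|\lesssim\frac{W(\delta)}\delta\log\frac1\delta$ and $G(P)\le2W(\delta)$.*

### 3.3 Bounding the Wet Volume

It remains to compare $W$ with $R$. For a polyhedral norm, the sets $\{z':z_1\preceq z'\preceq z_2\}$ have only polylogarithmically many relevant shapes. This limits the overlap of small caps, so a random union of caps is a perturbation that is hard to detect.

**Proposition 7.** *For every polyhedral norm, $W(\varepsilon)=\tilde O(R\varepsilon)$.*

In the plane, the upper envelope has linear complexity. This lets us show that the wet volume keeps decreasing below the scale $\varepsilon$.

**Proposition 8.** *For the sup norm with $d=2$, and $0<\delta\le\varepsilon$,*
$$W(\delta)\lesssim R\,\varepsilon^{2/3}\delta^{1/3}\log^{O(1)}(1/\delta).$$

The proofs are in Appendices B.4 and B.5.

*Proof of Theorem 1(a) and (b).* For (a), combine Propositions 6 and 7 with $\delta=\varepsilon$. For (b), combine Propositions 6 and 8 with $\delta=\varepsilon(1+R)^{-3/4}$. Both terms in Proposition 6 are then $\tilde O(R^{3/2})$. ∎

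## 4 Envelope Sampling for the Euclidean Norm

For the Euclidean norm $|\cdot|$, many small caps can meet at one point, as they do at the apex of a cone. We therefore use perturbations from above and from below together.

Extend $f$ to $\mathbb R^d$ by repeated reflection in the faces of the cube. The *slack* of the oriented segment from $p$ to $q$ is
$$\rho(p,q)=|q-p|-\big(f(q)-f(p)\big)\ge0 .$$
Fix $w\in(0,1)$. Let $\ell^-(x)$ be the largest $\ell$ such that $\rho(p,x)\le w^2/\ell$ for some $p$ with $|x-p|=\ell$. Define $\ell^+(x)$ in the same way with $\rho(x,q)$, and put
$$\ell(x)=\min\{\ell^-(x),\ell^+(x)\},\qquad M(w)=w^{1-d}\int_\Omega\frac{dx}{\ell(x)} .$$
Up to constants, $M(w)$ counts disjoint tubes of width $w$ along which $f$ climbs with little slack.

**Lemma 9.** *If $0<\delta\le w^{d+1}$, then $W(\delta)\lesssim\delta^{1/(d+1)}w^dM(w)$.*

**Proposition 10.** *Let $\kappa=1$ for $d=2$ and $\kappa=2$ for $d\ge3$. If $w^{d+1}\le\varepsilon$, then for every $\gamma>0$,*
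$$M(w)\le C_\gamma\,w^{-\gamma}\left(\frac{R\varepsilon}{w^{d+1}}+R^\kappa\right).$$

To prove the proposition, we cluster the tubes by their lower ends and by their upper ends. Each cluster supports a perturbation, so Lemma 4 allows only $O(R)$ large clusters. A lower cluster and an upper cluster together essentially determine a tube, which gives the term $R^2$. In the plane, only $O(R)$ pairs can occur. The full arguments are in Appendices B.6 and B.7.

*Proof of Theorem 1(c).* For $d\ge3$, take $\delta=w^{d+1}=\varepsilon/(1+R)$. Then $W(\delta)\le C_\gamma w^{-\gamma}R^2\delta$, and Proposition 6 gives cost $O_\gamma(\varepsilon^{-O(\gamma)}R^2)$. For $d=2$, take $w^3=\varepsilon$ and $\delta=\varepsilon(1+R)^{-3/4}$, which gives cost $O_\gamma(\varepsilon^{-O(\gamma)}R^{3/2})$.

Finally, $\ell(x)\lesssim1$, so $M(w)\gtrsim1/w$. Proposition 10 with $w^{d+1}=\varepsilon$ and $\gamma=1/2$ therefore yields $R\gtrsim\varepsilon^{-1/(4d+4)}$. Hence $\varepsilon^{-O(\gamma)}$ can be replaced by $R^{O(\gamma)}$, and we rescale $\gamma$. ∎

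## A Preliminaries

### A.1 Further Related Work

The closest work is [6]. It introduced the benchmark for this problem, as well as the strategy of first shrinking the region between the envelopes and then applying Monte Carlo inside it. We know of no published guarantee in terms of ROPT for $d\ge2$. Instance-dependent bounds for the related task of certified Lipschitz *optimization* appear in [4, 13]. The lower bound of [4] degrades as the slope of $f$ approaches the known Lipschitz constant, and this is the regime that requires most of our work.

The last step of Algorithm 1 is a form of sensitivity sampling [11]. Axiotis et al. [3] use this technique to estimate a total loss, with probabilities given by Hölder bounds from a few queried cluster centers. Step 2 resembles adaptive seeding for clustering [2] and sampling from a region of uncertainty in active learning [9]. See also [12] for instance-dependent active learning of convex bodies.

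Several other tools are classical. Lemma 4(a) is the argument behind randomized certificate complexity [1], and lower bounds from random signs go back to [5]. The wet volume is modeled on the wet part of a convex body [7]. Facts (E1)–(E3) below are approximate forms of the regularity of transport rays [8].

### A.2 Geometric Preliminaries

**Reflection.** For the sup and Euclidean norms, the map that folds $\mathbb R^d$ onto $\Omega$ by reflections is $1$-Lipschitz. Composing $f$ with it gives a bounded $1$-Lipschitz extension. If $z\in Z^+_\delta$ and $\delta\le1$, the cap of $z$ for the extension has volume $O(\delta)$. Indeed, it meets $O(1)$ copies of the cube, and folding can only increase the integrand defining $\operatorname{cap}(z)$.

**Diamonds.** Write $[z_1,z_2]=\{z:z_1\preceq z\preceq z_2\}$ and $D_v=[-v,v]$. The set $D_v$ is convex and symmetric, and $[z,z+v]$ is a translate of $\frac12D_v$.

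**Lemma 11.** *Consider the sup or Euclidean norm. Let $v=(\xi,b)$ with $b>\|\xi\|$, and let $\delta\le1$. Every translate of $D_v$ meets $Z^+_\delta$ in volume*
$$O\big(\delta^{1/(d+1)}(\operatorname{vol}D_v)^{d/(d+1)}\big).$$

*Proof.* Suppose $z$ and $z-\lambda v$ both lie in $Z^+_\delta$, with $\lambda>0$. Then $[z-\lambda v,z]$ lies in the extended cap of $z$, so $\lambda\lesssim(\delta/\operatorname{vol}D_v)^{1/(d+1)}$. This bounds the length of $Z^+_\delta$ on each line parallel to $v$. Since the convex body $D_v$ contains a chord of length $2|v|$ in that direction, its projection along $v$ has $d$-dimensional volume $O(\operatorname{vol}D_v/|v|)$. Integrating over the projection proves the claim. ∎

**Segments of small slack.** In the Euclidean case, let $u(p,q)=(q-p)/|q-p|$. We call $p$ the *bottom* and $q$ the *top* of the segment $pq$. We use the identity
$$\rho(p,y)+\rho(y,q)=\rho(p,q)+\big(|y-p|+|q-y|-|q-p|\big).$$
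It shows that $\rho$ satisfies the triangle inequality and does not increase when we pass to a subsegment. It also gives the following facts.

**(E1)** If $y$ is within $h$ of a point of $pq$ that is at distance at least $b$ from both ends, then $\rho(p,y)+\rho(y,q)\le\rho(p,q)+h^2/b$.

To see this, apply $|A+e|\le|A|+\langle A/|A|,e\rangle+|e|^2/(2|A|)$ to both pieces. The linear terms cancel.

**(E2)** We have $\min\{|y-p|,|q-y|\}\cdot|u(p,y)-u(y,q)|^2\le4\big(\rho(p,y)+\rho(y,q)\big)$.

Indeed, for $a=|y-p|$ and $b=|q-y|$, we have $(a+b)^2-|q-p|^2=ab\,|u(p,y)-u(y,q)|^2$.

**(E3)** Let $pq$ and $p'q'$ have slack at most $h^2/b$. Let $y\in pq$ be at distance at least $b$ from both ends, and let $y'\in p'q'$ be at distance at least $b$ from $q'$. If $|y-y'|\le h$, the directions of the segments differ by $O(h/b)$.

We may assume $h\le b/2$. By (E1), $\rho(p,y')\le2h^2/b$. Now apply (E2) to $p,y',q'$, and note that $|u(p,y')-u(p,q)|\lesssim h/b$.

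**(E4)** If $\rho(p,x)\le Cw^2/|x-p|$ with $C\ge1$, then $\ell^-(x)\ge|x-p|/C$. The same holds for $\ell^+$.

This follows by truncating the segment. Finally, $|q-p|-\sqrt d\le\rho(p,q)\le2|q-p|$ gives $w/2\le\ell^\pm(x)\le\sqrt d+1$.

## B Deferred Proofs

### B.1 Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Fix a correct algorithm and a function $g\in\mathcal F$ with $|\int(g-f)|>2\varepsilon$. Run the algorithm on $f$ and on $g$ with the same random bits. With probability at least $1/3$ both outputs are accurate, and hence different. In that event, the run on $f$ queries a point where $f\ne g$. Averaging over $g$ shows that $\theta/3$ is at most $\pi$ times the expected cost on $f$. This proves (a), and thus $R\ge1/3$.

For (b), group the indices greedily so that the terms in each group sum to a value in $(2\varepsilon,3\varepsilon]$. The leftover terms sum to at most $2\varepsilon$. If there are $n\ge1$ groups, choose one uniformly and let $g$ be the maximum of its functions, or the minimum if they lie below $f$. Part (a) with $\theta=1$ and $\pi=1/n$ gives $n\le3R$. The total is therefore at most $9R\varepsilon+2\varepsilon\le15R\varepsilon$. ∎

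*Proof of Lemma 5.* Query $P$ and $\lceil2G(P)/\varepsilon\rceil$ independent points with density $(U_P-L_P)/G(P)$. If all answers agree with $f$, output $\int f$. Otherwise, run a deterministic grid algorithm.

Suppose the input $g$ agrees with $f$ on $P$ and $|\int(g-f)|>\varepsilon$. Since $|g-f|\le U_P-L_P$, each sample detects a difference with probability at least $\varepsilon/G(P)$. The failure probability is at most $e^{-2}<1/3$. ∎

### B.2 Proof of Theorem 2

**Random signs.** Suppose that $f_\sigma=f_0+\sum_{j=1}^N\sigma_j\psi_j$ belongs to $\mathcal F$ for every $\sigma\in\{\pm1\}^N$, where the $\psi_j$ have disjoint supports and common integral $\mu>0$. Let $N$ be large and set $\varepsilon=c\mu\sqrt N$ for a small constant $c$.

Draw $\sigma$ uniformly. An algorithm with average cost at most $N/20$ leaves at least $N/2$ signs unread with probability at least $9/10$. Given such a transcript, the unread signs are independent and uniform. Their sum falls in a given interval of length $2\varepsilon/\mu$ with probability $O(c+N^{-1/2})\le1/2$. The success probability is then at most $3/5$. Thus every correct algorithm costs $\Omega(N)$ on some $f_\sigma$.

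**Arbitrary norms.** Take $f_0=0$ and $\psi_j=(r-\|x-c_j\|)_+$, supported on $N\asymp r^{-d}$ disjoint balls in $\Omega$. Then $\varepsilon\asymp r^{(d+2)/2}$. Lemma 5 with a grid of mesh $\varepsilon^{1/(d+1)}$ gives
$$R\lesssim\varepsilon^{-d/(d+1)}\asymp N^{(d+2)/(2d+2)} .$$

**The sup norm, $d\ge3$.** Let $0<s\le1/8$. For $v\in\{0,1\}^d$, define the site
$$p_v=(1-s)v+s\,\mathbf 1[v_2=\dots=v_d=0]\,e_1\in\Omega .$$
Give it the value $0$ if $\sum_iv_i$ is even and $1-s$ otherwise. Distinct sites are at distance at least $1-s$, so these values are $1$-Lipschitz. Let $P$ be the set of sites, and let $U$ and $L$ be the envelopes of these values.

We first show that $G(P)\lesssim s^3$. Given $x\in\Omega$, let $p$ be a nearest site, and choose $i$ with $r:=\|x-p\|=|x_i-p_i|$. Then $r\le1/2$. Points with $r\le s$ contribute $O(s^{d+1})$ to $G(P)$, so assume $r>s$.

Let $p'$ be the site obtained by flipping the $i$th bit of the index of $p$. Then $x_i$ lies between $p_i$ and $p'_i$, so $|x_i-p'_i|=1-s-r$. The other coordinates of $p$ and $p'$ differ by at most $s$. Hence
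$$U(x)-L(x)\le r+\|x-p'\|-(1-s)\le\Big(r+\max_{j\ne i}|x_j-p_j|-1+2s\Big)_+\le2s .$$
The gap can be positive only if two coordinates of $x-p$ have absolute value in $[\frac12-2s,\frac12]$. Such points have volume $O(s^2)$, which proves $G(P)\lesssim s^3$.

Next, consider the $N\asymp s^{-(d-2)}$ centers
$$\Big(\tfrac12,\tfrac{1-s}2,x_3,\dots,x_d\Big),\qquad x_3,\dots,x_d\in s\mathbb Z\cap[s,\tfrac14].$$
Among the sites with $v_3=\dots=v_d=0$, the two even ones are at distance $(1-s)/2$ from each center, and the two odd ones are at distance $1/2$. All other sites are farther away. So $U=\frac12-\frac s2$ and $L=\frac12-s$ at every center.

For each center $c_j$, let $\psi_j=(s/8-\|x-c_j\|)_+$, and define
$$f_\sigma=\operatorname{median}\Big(L,\ U,\ \tfrac12-\tfrac{3s}4+\sum_j\sigma_j\psi_j\Big).$$
This function is $1$-Lipschitz and takes the prescribed values on $P$. On the support of each $\psi_j$, the third argument lies between the first two. The family therefore has the required form, with $\mu\asymp s^{d+1}$. Since $G(P)\lesssim s^3\asymp N\mu$, Lemma 5 gives $R\lesssim2^d+N\mu/\varepsilon\lesssim\sqrt N$. ∎

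### B.3 Proof of Proposition 6

The loop terminates because $G(P)$ never increases. Given $P$, the output is unbiased and each ratio in the sum lies in $[0,1]$. The variance is at most $G(P)^2/(4n)\le\varepsilon^2/4$, and Chebyshev's inequality gives the accuracy claim.

For fixed $x$, the function $t\mapsto\operatorname{cap}(x,f(x)+t)$ is convex, strictly increasing and unbounded on $t\ge0$, and it vanishes at $0$. Its inverse is concave. Integrating over $x$, we see that $W$ is concave and continuous on $(0,\infty)$, and that $K(\delta):=W(\delta)/\delta$ is nonincreasing. Also $W(\delta)\ge\delta$, because a cap of volume $\delta$ above the graph lies in $Z^+_\delta$.

Imagine that the sampling in step 2 continues for as long as the gap is positive. Let $U_n,L_n,G_n$ be the envelopes and gap after $n$ queries. Consider $z=(x,a)$ with $f(x)<a<U_n(x)$. Querying any $y$ with $f(y)+\|x-y\|<a$ removes $z$ from the region between the envelopes. For such $y$,
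$$U_n(y)-L_n(y)\ge a-\|x-y\|-f(y).$$
So the next query removes $z$ with probability at least $\operatorname{cap}(z)/G_n$. The same holds below the graph.

Suppose $G_n>2W(\delta)$, and choose $\delta'>\delta$ with $W(\delta')=G_n/2$. At least half of the region between the envelopes has cap volume greater than $\delta'$. Conditionally on the past,
$$\mathbb E[G_n-G_{n+1}]\ge\frac{\delta'}2=\frac{G_n}{4K(\delta')}\ge\frac{G_n}{4K(\delta)} .$$
Let $T$ be the first $n$ with $G_n\le2W(\delta)$. Iterating this bound on the event $\{T>n\}$ and applying Markov's inequality gives
$$\Pr[T>n]\le\frac{G_1}{2\delta}\,e^{-(n-1)/(4K(\delta))}.$$
Thus $\mathbb ET\lesssim K(\delta)\log(1/\delta)$, which also proves the existence of $P$. The loop ends by time $\max\{T,\lceil4W(\delta)^2/\varepsilon^2\rceil\}$, and step 3 at most doubles the cost. ∎

### B.4 Proof of Proposition 7

Write $\|x\|=\max_{j\le m}\langle n_j,x\rangle$ and $\varphi_j(x,a)=a-\langle n_j,x\rangle$. Then $z\preceq z'$ exactly when $\varphi_j(z'-z)\ge0$ for all $j$.

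**Lemma 12.** *Let $\delta\le1/2$, and let $\zeta\in\Omega\times\mathbb R$ lie on or above the graph. Then*
$$\int_{\{z\in Z^+_\delta:\ z\succeq\zeta\}}\frac{dz}{\max\{\operatorname{cap}(z),\delta^{d+1}\}}\lesssim\log^m(1/\delta).$$
*In particular, the domain of integration has volume $O(\delta\log^m(1/\delta))$.*

*Proof.* The vectors $z-\zeta$ lie in a bounded set. Those with $\varphi_j(z-\zeta)<\delta^{d+1}$ for some $j$ have volume $O(\delta^{d+1})$ and contribute $O(1)$.

Divide the rest into $O(\log^m(1/\delta))$ classes according to the dyadic sizes of the numbers $\varphi_j(z-\zeta)$. If $z$ and $z'$ belong to the same class $S$, then $\zeta+(z'-\zeta)/2$ lies above the graph and is $\preceq z$. Hence $\operatorname{cap}(z)\ge2^{-d-1}\operatorname{vol}S$ for every $z\in S$, and each class contributes at most $2^{d+1}$. ∎

Let $Z=\{(x,a)\in Z^+_\varepsilon:a\ge f(x)+\varepsilon\}$. Then $\operatorname{vol}Z^+_\varepsilon\le\operatorname{vol}Z+\varepsilon$, and $\operatorname{cap}(z)\gtrsim\varepsilon^{d+1}$ on $Z$. By Lemma 12, there is $H\lesssim\log^m(1/\varepsilon)$ such that
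$$\int_{\{z\in Z:\ z\succeq\zeta\}}\frac{dz}{\operatorname{cap}(z)}\le H$$
for every $\zeta$ on or above the graph. If $\operatorname{vol}Z\le100H\varepsilon$, we are done. Otherwise, put $\lambda=100\varepsilon/\operatorname{vol}Z<1/H$.

Draw a Poisson process on $Z$ with intensity $\lambda\,dz/\operatorname{cap}(z)$. Let $g\in\mathcal F$ be the maximum of $f$ and the functions $a-\|\cdot-x\|$ for the drawn points $(x,a)$. Then $\Pr[g(y)\ne f(y)]\le\lambda H$ for each $y$.

The variable $Y=\int(g-f)$ is the volume of the union of the drawn caps. The number of these caps containing a given point is Poisson with mean at most $1$, and these means integrate to $\lambda\operatorname{vol}Z=100\varepsilon$. Hence $\mathbb EY\ge50\varepsilon$.

On the other hand, $Y$ is at most the sum of the drawn cap volumes, which has mean $100\varepsilon$ and variance at most $100\varepsilon^2$. By Cauchy–Schwarz,
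$$\Pr[Y>2\varepsilon]\ge\frac{48^2}{10100}>\frac15 .$$
Lemma 4(a) gives $R\ge1/(15\lambda H)$, that is, $\operatorname{vol}Z\le1500HR\varepsilon$. ∎

### B.5 Proof of Proposition 8

Here the four functionals $\varphi_j$ are $a\pm x_1$ and $a\pm x_2$. By Propositions 6 and 7, there is a set $P$ with $k=|P|=\tilde O(R)$ and $G(P)=\tilde O(R\varepsilon)$. We will cover the region between its envelopes by few diamonds.

**The envelope.** Extend $f$ by reflection. Call a point of $[-10,10]^2$ a *site* if it folds onto a point of $P$. Let $L$ be the lower envelope of the sites, and let
$$U(x)=\min_p\big(c_p+\|x-p\|\big),\qquad c_p\in[f(p),f(p)+\varepsilon],$$
where the $c_p$ are chosen so that all affine functions $c_p\pm(x_i-p_i)$ are distinct. Define
$$X=\{(x,a):x\in[-9,9]^2,\ L(x)\le a\le U(x)\}.$$
Then $\operatorname{vol}X=\tilde O(R\varepsilon)$. Also $\max U-\min L\le4$ on $[-9,9]^2$.

A point of $Z^+_\delta\setminus X$ is $\succeq(p,f(p))$ for some $p\in P$. By Lemma 12, such points have total volume $O(k\delta\log^4(1/\delta))$.

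The open regions on which $U$ is affine form a planar subdivision with $O(k)$ faces. To see this, suppose $U=c_p+x_1-p_1$ near $x$. By the Lipschitz property, the same formula holds on the rectangle $\{y:\|y-p\|+\|x-y\|=\|x-p\|\}$. Any two such rectangles have overlapping interiors near $p$, so each affine function gives at most one face. Every vertex has degree at least three, so Euler's formula gives $O(k)$ vertices.

**A diamond for each point.** Let $z=(x,a)\in Z^+_\delta\cap X$. After discarding volume at most $\delta$, assume $a\ge L(x)+\delta$. Put $z^-=(x,L(x))$.

Choose $z^+\succeq z$ that is $\preceq$-maximal among points on or below the graph of $U$. Such a point exists: the segment from $z^-$ to any candidate stays on or below $U$, so all candidates lie within horizontal distance $4$ of $x$.

Inside a face, or on an edge between faces with gradients $\pm e_1$ and $\pm e_2$, the function $U$ increases at unit rate in some direction. The same is true along a valley between opposite gradients. Hence $z^+$ lies over a vertex or over a *ridge*, meaning an edge from which $U$ decreases on both sides with opposite gradients.

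In the second case, suppose by symmetry that the ridge is parallel to $e_2$. The function $U$ is constant on it. Slide $z^+$ along the ridge toward second coordinate $x_2$, stopping when that coordinate or a vertex is reached. Let $z^*=(y,U(y))$ be the result, with $z^*=z^+$ in the first case.

Put $v=z^*-z^-$ and $b=U(y)-L(x)$. Sliding only decreases $|y_2-x_2|$, so $\varphi_j(z^+-z^-)\le2\varphi_j(v)$ for all $j$. Consequently,
$$[z^-,z^*]\subset X,\qquad z\in z^-+D_{2v},\qquad \delta/2\le\varphi_j(v)\le8. \tag{1}$$

**Anchors.** We claim that there is a set $V$ of $O(k\log(1/\delta))$ points that meets $z^*+D_{100v}$ for every $z$.

Put all vertices of the graph of $U$ in $V$. If $y$ is not a vertex, then $y_2=x_2$, and $D_v$ contains all horizontal displacements along $e_2$ of length at most $b$. So it only remains to treat the case where the ridge extends at least $100b$ on both sides of $y$.

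In this case, the sites $p,p'$ of the two adjacent faces satisfy
$$y_1-p_1\ge|y_2-p_2|+100b,\qquad p'_1-y_1\ge|y_2-p_2'|+100b .$$
Using $p$ when $\xi_1\le y_1$ and $p'$ otherwise, we obtain for every $\xi\in\mathbb R^2$
$$U(\xi)\le U(y)+\max\{-|\xi_1-y_1|,\ \|\xi-y\|-100b\}. \tag{2}$$
Let $q$ be a site with $L(x)=f(q)-\|x-q\|$. Since $\|x-y\|\le b$,
$$U(q)\ge f(q)\ge U(y)+\|q-y\|-2b .$$
Together with (2), this gives $\|q-y\|\le2b$.

Now take two such points $y,y'$ with the same site $q$, the same ridge orientation, and the same dyadic size of $b$. Then $\|y-y'\|\le6\min\{b,b'\}$. Applying (2) in both directions gives $y_1=y'_1$ and $U(y)=U(y')$. Adding to $V$ one representative for each site, orientation and dyadic size proves the claim.

**Covering.** Divide the diamonds $[z^-,z^*]$ into $O(\log^4(1/\delta))$ classes by the dyadic sizes of the $\varphi_j(v)$. Within a class, $D_v\subset D_{2v'}$ for all $v,v'$. Choose a maximal disjoint subfamily in each class.

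By (1), its total volume is at most $\operatorname{vol}X$. By comparing volumes, each point of $V$ anchors $O(1)$ of its members, so it has $O(|V|)$ members. By maximality and (1), the sets $z^-+D_{7v}$ associated with its members cover all points $z$ of the class.

Lemma 11 and Hölder's inequality bound the contribution of one class to $\operatorname{vol}Z^+_\delta$ by
$$O\big(\delta^{1/3}|V|^{1/3}(\operatorname{vol}X)^{2/3}\big)\lesssim R\,\varepsilon^{2/3}\delta^{1/3}\log^{O(1)}(1/\delta).$$
Since $\delta\le\varepsilon$, the volumes set aside earlier satisfy the same bound. ∎

### B.6 Proof of Lemma 9

Fix $x$ and write $\ell=\ell(x)$. Choose $p,q$ at distance $\ell$ from $x$ with $\rho(p,x),\rho(x,q)\le w^2/\ell$, and put $u_x=u(x,q)$. The segment $pq$ has slack at most $2w^2/\ell$. By (E2), its ends are within $O(w)$ of $x\mp\ell u_x$. Define the tube
$$T_x=\{x+su_x+e:\ |s|\le\ell/2,\ |e|\le w\}.$$
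We claim that for $y\in T_x$,
$$f(y)=f(x)+\langle u_x,y-x\rangle+O(w^2/\ell),\qquad \ell(y)\asymp\ell,\qquad |u_y-u_x|\lesssim w/\ell. \tag{3}$$

If $\ell\lesssim w$, everything except $\ell(y)\lesssim\ell$ is immediate. Otherwise, (E1) gives $\rho(p,y)+\rho(y,q)\lesssim w^2/\ell$. This yields the expansion of $f$ and, by (E4), the bound $\ell(y)\gtrsim\ell$. Then (E3) gives the bound on directions. In either case, if $\ell(y)$ exceeds a large multiple of $\ell$, then $x$ is within $O(w)$ of the middle half of the segment chosen for $y$. Facts (E1) and (E4) then give $\ell\gtrsim\ell(y)$. This proves (3).

Consider the points of $T_x$ with $s\le-\ell/4$. They have volume $\gtrsim\ell w^{d-1}$, and by (3) they satisfy $\rho(y,x)\lesssim w^2/\ell$. So for large $C$, the extended cap of $(x,f(x)+Cw^2/\ell)$ has volume $\gtrsim Cw^{d+1}$. Since $\delta\le w^{d+1}$, the set $Z^+_\delta$ has height $O(w^2/\ell(x))$ over $x$.

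Choose a maximal disjoint family of tubes $T_x$ with $x\in\Omega$. By (3), each has $\int_{T_x}dy/\ell(y)\gtrsim w^{d-1}$. The tubes lie in a bounded region and $\ell(\cdot)$ is invariant under the reflections, so the family has $O(M(w))$ members.

For every $x'\in\Omega$, the tube $T_{x'}$ meets a chosen tube $T_x$. Apply (3) to both tubes at a common point. With $\ell=\ell(x)$, we get $\ell(x')\asymp\ell$ and $|u_x-u_{x'}|\lesssim w/\ell$. Using $\langle u_x-u_{x'},u_{x'}\rangle=-|u_x-u_{x'}|^2/2$, we also get
$$x'-x=O(\ell)\,u_x+O(w),\qquad f(x')=f(x)+\langle u_x,x'-x\rangle+O(w^2/\ell).$$
Hence the part of $Z^+_\delta$ over $x'$ lies in $(x,f(x))+D_{Cv}$, where $v=(\ell u_x,\ \ell+w^2/\ell)$.

Lorentz transformations preserve both $\preceq$ and volume, so
$$\operatorname{vol}D_v\asymp\big((\ell+w^2/\ell)^2-\ell^2\big)^{(d+1)/2}\asymp w^{d+1}.$$
By Lemma 11, each chosen tube contributes $O(\delta^{1/(d+1)}w^d)$. ∎

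### B.7 Proof of Proposition 10

Put $\Lambda=w^{-\gamma}$. Write $A\lessapprox B$ for $A\le C_\gamma\Lambda^{O(1)}B$, with an exponent depending only on $d$. This notation absorbs powers of $\log(1/w)$. After rescaling $\gamma$, it suffices to prove
$$M(w)\lessapprox R\varepsilon/w^{d+1}+R^\kappa .$$
We may assume that $\Lambda$ exceeds any required constant, since otherwise $M(w)=O_\gamma(1)$. All witnesses below are chosen measurably.

**Step 1: reduction to balanced points.** Call $x$ *balanced* if $\max\{\ell^-(x),\ell^+(x)\}\le4\Lambda\ell(x)$. Consider a dyadic class $A\subset\Omega$ of unbalanced points. By symmetry, assume that on $A$
$$\ell^-(x)\in[\ell,2\ell),\qquad \ell^+(x)\in[\ell',2\ell'),\qquad \ell'\ge2\Lambda\ell .$$
For $x\in A$, choose $q_x$ at distance $\ell'$ with $\rho(x,q_x)\le w^2/\ell'$. Let $Q_x$ be the $w$-neighborhood of the middle third of the segment $xq_x$.

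Every $y\in Q_x$ has $\ell(y)\asymp\ell'$. The lower bound follows from (E1) and (E4). For the upper bound, suppose $\ell^-(y)\ge2\ell'$, and take a witness $p$ at distance $2\ell'$ from $y$. By (E1) and (E2), the direction of $py$ is within $O(w/\ell')$ of that of $xq_x$. So $py$ passes within $O(w)$ of $x$, at distance $\gtrsim\ell'$ from both its ends. Facts (E1) and (E4) give $\ell^-(x)\gtrsim\ell'$, a contradiction.

For fixed $y$, the set $\{x\in A:y\in Q_x\}$ has volume $O(\ell w^{d-1})$. Indeed, by (E3) it lies within $O(w)$ of one line. Suppose $x'$ is further along this line than $x$ by $b\ge Cw$, for a large constant $C$. Then (E1), applied to $xq_x$, gives $\rho(x,x')\lesssim w^2/b$. By (E4), $b\lesssim\ell^-(x')\lesssim\ell$.

Since $\operatorname{vol}Q_x\asymp\ell'w^{d-1}$, Fubini's theorem and reflection invariance give
$$\frac{\operatorname{vol}A}{\ell}\lesssim\int_{\{y\in\Omega:\ \ell(y)\asymp\ell'\}}\frac{dy}{\ell(y)} .$$
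Let $I(r)$ be the integral of $1/\ell(x)$ over $\{x\in\Omega:\ell(x)\ge r\}$, and let $B$ be its integral over the balanced points of $\Omega$. Summing over classes,
$$I(r)\le B+O(\log^2(1/w))\,I(c\Lambda r).$$
Starting from $r=w/2$, the last term vanishes after $O(1+1/\gamma)$ iterations. Thus $I(w/2)\lessapprox B$. We can therefore fix a scale $\ell$ and a set $A\subset\Omega$ of balanced points with $\ell(x)\in[\ell,2\ell)$ such that
$$M(w)\lessapprox\frac{\operatorname{vol}A}{\ell w^{d-1}} . \tag{4}$$
We will repeatedly split $A$ into $\lessapprox1$ parts and keep the largest. This preserves (4).

**Step 2: perturbations.** Put $\tau=w^2/(10\Lambda\ell)$. For $x\in A$, define
$$N^-(x)=\{y:\rho(y,x)\le\tau\},\qquad N^+(x)=\{y:\rho(x,y)\le\tau\}.$$
Both sets lie within distance $10\Lambda\ell$ of $x$, because $\ell^\pm(x)\le8\Lambda\ell$. For $A'\subset A$, the function
$$\max\Big\{f,\ \sup_{x\in A'}\big(f(x)+\tau-|\cdot-x|\big)\Big\}$$
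belongs to $\mathcal F$. It increases the integral by at least $\tau\operatorname{vol}A'$, and it differs from $f$ only inside $\bigcup_{x\in A'}N^-(x)$. So if these unions are disjoint for sets $A_1,A_2,\dots\subset A$, Lemma 4(b) gives
$$\sum_j\min\{\tau\operatorname{vol}A_j,\varepsilon\}\lesssim R\varepsilon. \tag{5}$$
The same holds with $N^+$, by lowering $f$.

Suppose first that $\ell\le\Lambda^2w$. Split $A$ by a grid of cubes of side $30\Lambda\ell$, and keep one of the $2^d$ parity classes of cubes. The resulting unions are disjoint, and each part has $\tau\operatorname{vol}A_j\lessapprox w^{d+1}\le\varepsilon$. Then (4) and (5) give $M(w)\lessapprox R\varepsilon/w^{d+1}$. From now on, assume $\ell>\Lambda^2w$.

**Step 3: segments.** Add to $N^-(x)$ one point $p$ with $|x-p|=\ell$ and $\rho(p,x)\le w^2/\ell$. Let $p_x$ be a point of the resulting set that is farthest from $x$. Define $q_x$ symmetrically. The segment $S_x=p_xq_x$ has slack at most $2w^2/\ell$.

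By (E2), every $y\in N^-(x)\cup\{p_x\}$ is within $O(\Lambda w)$ of $x-|x-y|\,u(x,q_x)$. Thus, for some $h\asymp\Lambda w$, there is a point of $S_x$ within $h$ of $x$ such that $N^-(x)$ lies within $h$ of the part of $S_x$ below that point. The symmetric statement holds for $N^+(x)$. Note that $h\le\ell/100$.

By splitting $A$, assume that all directions of the $S_x$ are within $1/100$ of one unit vector $e$. Call $\langle e,y\rangle$ the *level* of $y$. Splitting again, assume that the level of each $x\in A$ is within $\ell/10$ of a term $m_x$ of a fixed arithmetic progression with step $100\Lambda\ell$. Segments with different $m_x$ are far apart, and the levels of both ends of $S_x$ differ from $m_x$ by at least $4\ell/5$.

The *lower part* of $S_x$ consists of its points of level at most $m_x+\ell/5$. The *upper part* consists of its points of level at least $m_x-\ell/5$. Then $N^-(x)$ is within $h$ of the lower part, and $N^+(x)$ is within $h$ of the upper part.

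Let $b_x$ be the level of $p_x$. Applying (E3) with $b=\min\{a,\ell/2\}\gtrsim a/\Lambda$ gives the following.

> **(∗)** If a point of the lower part of $S_x$ at level $b_x+a$ is within $h'\ge h$ of the lower part of $S_{x'}$, then the directions of $S_x$ and $S_{x'}$ differ by $O(\Lambda h'/a)$.

**Step 4: clusters.** Say that $x$ and $x'$ *touch* if the lower parts of their segments are within $2h$. Define
$$\beta(x)=\max\Big\{h,\ \sup\{b_x-b_{x''}:x''\in A\text{ touches }x\}\Big\}.$$
Keep a dyadic class on which $\beta(x)\in[\beta,2\beta)$, without recomputing $\beta(\cdot)$.

Let $x$ and $x'$ be touching points of this class, so that $|b_x-b_{x'}|<2\beta$. Suppose they touch at the point of $S_x$ of level $b_x+a$. We claim that their directions differ by
$$O\big(\Lambda^2h/(a+\beta)\big). \tag{6}$$

If $a\ge\beta/4$, this follows from (∗). If $a<\beta/4$ and $\beta\le100h$, it is trivial. In the remaining case, choose $x''$ touching $x$ with $b_{x''}\le b_x-\beta/2$. It need not belong to the retained class. Suppose it touches $S_x$ at level $b_x+a''$.

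By (∗), applied on $S_{x''}$, the directions of $S_x$ and $S_{x''}$ differ by $O(\Lambda h/(a''+\beta))$. These two segments are therefore within $O(\Lambda h)$ of each other at level $b_x+a$. Hence the lower part of $S_{x'}$ comes within $O(\Lambda h)$ of a point of the lower part of $S_{x''}$ that is at least $\beta/2$ above its bottom. A second application of (∗) shows that the directions of $S_{x'}$ and $S_{x''}$ differ by $O(\Lambda^2h/\beta)$. This proves (6).

It follows that, for some $H\asymp\Lambda^2h$, the lines containing $S_x$ and $S_{x'}$ are within $H$ of each other at every level in $[b_x-\beta,b_x]$.

Label $x$ by the integer $j=\lfloor b_x/\beta\rfloor$, together with the cell of a grid of mesh $H$ in which its line crosses level $j\beta$. Keep one residue class of $j$ modulo $3$ and one parity class of grid cells. Touching points now have identical labels.

Repeat this step for the upper parts. On the final set $A$, call the connected components of the two touching relations *lower clusters* and *upper clusters*. All points of a cluster have the same label. The sets $\bigcup N^-(x)$ of distinct lower clusters are disjoint, and so are the sets $\bigcup N^+(x)$ of distinct upper clusters.

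**Step 5: counting.** Call a cluster *heavy* if its volume exceeds $\varepsilon/\tau$. By (5), there are $O(R)$ heavy clusters, and the other clusters have total volume $O(R\varepsilon/\tau)$.

Consider the points in a given lower cluster and a given upper cluster. Their lines are within $O(H)$ of each other at one level below all their bottoms and at one level above all their tops. They are therefore within $O(H)$ at all intermediate levels. So these points have volume $O(\ell H^{d-1})\lessapprox\ell w^{d-1}$.

Let $J$ be the number of pairs of a heavy lower cluster and a heavy upper cluster that intersect. By (4),
$$M(w)\lessapprox R\varepsilon/w^{d+1}+J .$$
In every dimension, $J\lesssim R^2$.

Now let $d=2$. Choose one segment for each of the $J$ pairs, and consider those with a fixed value $m=m_x$. Any two belong to different lower clusters or to different upper clusters. They are therefore disjoint between the levels $m\pm\ell/5$, and can be ordered from left to right there.

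For each lower cluster, take the $h$-neighborhood of its lower parts inside the half-plane of levels at most $m+\ell/5$. These sets are path-connected and pairwise disjoint. Two such sets cannot contain interlacing points on the boundary of the half-plane. So the sequence of lower clusters, read from left to right, has no subsequence $a,b,a,b$ with $a\ne b$. The same holds for upper clusters.

A sequence on $k$ symbols with no such subsequence has at most $2k-1$ maximal constant blocks [10]. Consecutive segments differ in at least one of their two clusters, so the number of segments is at most twice the number of clusters involved. Each cluster belongs to a single $m$, and summing over $m$ gives $J\lesssim R$. ∎
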